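# Convergence of the Conditional SAGE Hierarchy: Error Exponents at Regular Minimizers and the Exact 1/p Term on Smooth Convex Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional Sums-of-AM/GM Exponential (SAGE) hierarchy is known to certify every signomial that is positive on a compact convex set. We study its speed for an individual signomial with arbitrary real exponents on a convex body.

If every minimizer is regular (strict complementarity holds, and the Hessian is positive definite on the lineality space of the tangent cone), the error at level $p$ decays at least geometrically. We bound the exponent from both sides using relative entropy and Chernoff information. The bounds agree apart from one explicit coincidence. On a polytope, regularity and agreement hold for almost every coefficient vector.

If the body has a $C^2$ boundary, then for every signomial $p$ times the error converges to an explicit constant. It is positive exactly when the Hessian has a negative tangential direction at a boundary minimizer.

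Both proofs read dual SAGE vectors as upper envelopes of multinomial distributions. The first then uses a polynomial identity, and the second a discrete integration by parts.

## 1 Introduction

Let $f(x)=\sum_{j=1}^l c_j\exp(a_j^\top x)$ be a signomial. Minimizing $f$ over a convex set $C$ is a convex problem when all $c_j\ge0$, and NP-hard in general. Lower bounds can be computed by writing $f-\gamma$ as a sum of signomials that are nonnegative on $C$ and have at most one negative term each. Multiplying first by the $p$th power of $w(x)=\sum_j\exp(a_j^\top x)$ gives a hierarchy of such bounds.

Wang, Jaini, Yu and Poupart [12] proved that this hierarchy is complete for compact $C$ and rational exponents: a positive signomial is certified at some level. Their theorem does not say which level. In this article we ask how the level grows as the margin of positivity tends to zero.

## 2 Outline and Contribution

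Let $f$ have minimum zero on a convex body $C$, and let $p(\varepsilon)$ be the first level that certifies $f+\varepsilon$.

- If all zeros of $f$ in $C$ are regular, then $p(\varepsilon)=O(\log(1/\varepsilon))$. Apart from the coincidence in Theorem 1(c), $p(\varepsilon)/\log(1/\varepsilon)\to1/I$ for an explicit $I\in(0,\infty]$. This covers almost every signomial on a polytope (Corollary 1).
- If $\partial C$ is $C^2$, then $\varepsilon\,p(\varepsilon)\to\kappa$ for an explicit $\kappa\ge0$, with no assumption on the zeros (Theorem 2).

Theorem 1 also allows $f$ to have no zeros, and then it is the completeness theorem.

Section 5 describes the hierarchy and its dual. Section 6 states the theorems, and Sections 7 and 8 prove them.

## 3 Background

SAGE certificates are due to Chandrasekaran and Shah [3]. The conditional version was introduced by Murray, Chandrasekaran and Wierman [7], and independently in [12]. Its structure is studied in [8]. The completeness proof in [12] is a reduction to the Positivstellensatz of Dickinson and Povh [5]. The strongest extension we know of is that of Dressler and Murray [6, Theorem 4.1], who allow real exponents and additional nonconvex constraints. These theorems give no rate.

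For Lasserre's hierarchy, Nie [9] showed that the standard local optimality conditions and the Archimedean property imply finite convergence. Bach and Rudi [1] obtained exponential convergence of sum-of-squares bounds for trigonometric polynomials with a nondegenerate minimizer. The hierarchy of [12] behaves differently. In both examples of Section 6 the standard local conditions hold and convergence is not finite. In the second the error is of order $1/p$.

We borrow several ideas. Lemma 1 rewrites the known description of the dual cone ([7]; see [6, (2.3)]). The coefficient estimate in Section 7.4 is the one behind Pólya's theorem [10]. Lemma 5 is in the spirit of the local-global principles for nonnegative polynomials [2]. Sections 5 and 7.5 use the method of types and exponential tilting [4, Chapter 11]. Section 8 adapts the integration by parts behind Stein's identity and the Cramér–Rao inequality.

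## 4 Notations

Throughout, $C\subset\mathbb R^n$ is compact and convex with nonempty interior, and $A=[a_1,\dots,a_l]\in\mathbb R^{n\times l}$ has rank $n$ with $a_1=0$. For the completeness theorem these conventions lose nothing: divide by one exponential, project onto the span of the exponents, and thicken $C$ slightly.

Let $\sigma(q)=\sum_jq_j$ and $\Delta=\{q\in\mathbb R^l_+:\sigma(q)=1\}$. Put
$$\pi(x)=\big(e^{a_j^\top x}/w(x)\big)_j\in\Delta,\qquad F(q)=c^\top q,\qquad\text{so that } F(\pi(x))=f(x)/w(x).$$
Write $D(q\|q')=\sum_jq_j\log(q_j/q'_j)$. The Chernoff information is
$$\mathrm{Ch}(q',q'')=\min_{q\in\Delta}\max\{D(q\|q'),D(q\|q'')\}.$$

Let $\mathcal G_N=\{k\in\mathbb Z^l_+:\sigma(k)=N\}$ and $b(k)=\sigma(k)!/\prod_jk_j!$. The multinomial distribution $P_x(k)=b(k)\pi(x)^k$ on $\mathcal G_N$ satisfies [4, Theorem 11.1.4]
$$(N+1)^{-l}e^{-ND(k/N\|\pi(x))}\le P_x(k)\le e^{-ND(k/N\|\pi(x))}.\tag{1}$$

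Let $V=\{\nu\in\mathbb R^l:\sigma(\nu)=0\}$ and $V_{\mathbb Z}=V\cap\mathbb Z^l$. Note that $AV=\mathbb R^n$. On the relative interior of $\Delta$ we use the coordinates $z=\log q\in\mathbb R^l/\mathbb R\mathbf 1$, in which $\pi$ is the injective linear map $x\mapsto A^\top x$. For a function $G$ on $\Delta$, the symbols $\nabla G\in V$ and $\nabla^2G\in V\otimes V$ denote derivatives in $z$. Thus $G\circ\pi$ has gradient $A\nabla G$ and Hessian $A\nabla^2G\,A^\top$.

For rounding, fix $C^1$ functions $\beta_u\ge0$ on $V$, indexed by $u\in V_{\mathbb Z}$, such that
$$\sum_u\beta_u(y)=1,\qquad\sum_u\beta_u(y)\,u=y,\qquad\beta_u(y)\ne0\ \Rightarrow\ |u-y|=O(1).\tag{2}$$
Products of quadratic B-splines in a lattice basis have these properties.

The letters $\delta$ and $M$ denote positive constants that may change from line to line. They never depend on the level or on the dual vector.

## 5 The Hierarchy and Its Dual

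Let $E_N(A)=\{Ak:k\in\mathcal G_N\}$. The cone $SAGE(E_N(A),C)$ consists of the sums of signomials with exponents in $E_N(A)$ that are nonnegative on $C$ and have at most one negative coefficient each. We always put $N=p+1$.

**Definition 1.** For $f\ge0$ on $C$, the *error at level $p$* is
$$\varepsilon_p=\inf\{\varepsilon\ge0:\ w^p(f+\varepsilon)\in SAGE(E_{p+1}(A),C)\}.$$

The errors are nonincreasing in $p$. For a general signomial with minimum $f^*$ on $C$, the error of $f-f^*$ is the gap between $f^*$ and the level-$p$ bound.

**Definition 2.** An *envelope* is a probability distribution on $\mathcal G_N$ of the form $\mu(k)=\max_im_iP_{y_i}(k)$, with finitely many $y_i\in C$ and $m_i>0$. For each $k$, let $x(k)$ be a point $y_i$ attaining the maximum. We write $\mathbb E$ for expectation under $\mu$, with $q=k/N$ and $x=x(k)$.

Necessarily $m_i\le1$. Put $v(k)=\mu(k)/b(k)$, and put $\langle h\rangle=\sum_kh_kv(k)$ for a form $h=\sum_kh_kq^k$ of degree $N$. Then $\langle\sigma^{N-1}q_j\rangle=\mathbb Eq_j$, and
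$$v(k')\ge v(k)\,\pi(x(k))^{k'-k}\quad\text{for all }k,k'\in\mathcal G_N.$$
Hence, if all coefficients of $h$ other than $h_k$ are nonnegative,
$$\langle h\rangle\ge v(k)\,\pi(x(k))^{-k}\,h(\pi(x(k))).\tag{3}$$
Also $v(k+e_1)\ge\delta v(k+e_j)$ for $k\in\mathcal G_{N-1}$ and all $j$, which gives $\mathbb Eq_1\ge\delta$.

**Lemma 1.** *We have $w^p(f+\varepsilon)\in SAGE(E_N(A),C)$ if and only if $\mathbb EF(q)+\varepsilon\,\mathbb Eq_1\ge0$ for every envelope. In particular, the infimum in Definition 1 is attained.*

**Proof.** The SAGE cone is a finite sum of closed convex cones. They lie in the cone of signomials nonnegative on $C$, which is pointed because $C$ has interior. So the sum is closed [11, Corollary 9.1.3]. It suffices to show that the multiples of the vectors $v$ form a dense subset of the dual cone. Each $v(k)$ depends only on $Ak$, and $v$ lies in the dual cone by (3).

Conversely, let $(y_\alpha)_{\alpha\in E_N(A)}$ be in the dual cone. It is nonnegative, and after adding a small multiple of a point evaluation it is positive. Fix $\beta$. The vectors that dominate $(e^{(\alpha-\beta)^\top x})_{\alpha\ne\beta}$ for some $x\in C$ form a closed, convex, upward closed set.

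If this set missed $(y_\alpha/y_\beta)_{\alpha\neq\beta}$, separation would give $\lambda\ge0$ and $t$ with $\sum\lambda_\alpha e^{\alpha^\top x}\ge te^{\beta^\top x}$ on $C$ and $\sum\lambda_\alpha y_\alpha<ty_\beta$. This is impossible in the dual cone. So some $x_\beta\in C$ satisfies $y_\alpha\ge y_\beta e^{(\alpha-\beta)^\top x_\beta}$ for all $\alpha$. Then $y_\alpha=\max_\beta y_\beta e^{(\alpha-\beta)^\top x_\beta}$, which comes from an envelope up to scaling. ∎

**Lemma 2.** *Given $\eta,\rho>0$, there is $\delta>0$ such that the following holds for all large $N$ and all envelopes. If $|k/N-\pi(x(k))|\ge\eta$, then some $k'\in\mathcal G_N$ satisfies*
$$|k'-k|\le\rho N,\qquad\min_jk'_j\ge\delta N,\qquad\mu(k')\ge e^{\delta N}\mu(k).$$
*In particular, the total mass of such $k$ is exponentially small.*

**Proof.** Let $x=x(k)$ and $s=\min(\rho,1)/4$. Take $k'$ within $O(1)$ of $(1-s)k+sN\pi(x)$. The functions $D(\cdot\|\pi(x))$, $x\in C$, are convex and equicontinuous. With Pinsker's inequality this gives
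$$D(k'/N\|\pi(x))\le D(k/N\|\pi(x))-s\eta^2/2+o(1).$$
Now use $\mu(k')/\mu(k)\ge P_x(k')/P_x(k)$ and (1). ∎

## 6 Two Convergence Theorems

For $x\in C$, let $T(x)$ be the closed tangent cone of $C$, let $K(x)=T(x)^*$ be the inner normal cone, and let $W(x)=K(x)^\perp$. At an interior point $W(x)=\mathbb R^n$. At a smooth boundary point it is the tangent hyperplane. On a polytope it is the direction space of the smallest face containing $x$.

**Definition 3.** Let $f\ge0$ on $C$. A zero $x\in C$ is *regular* if $\nabla f(x)$ lies in the relative interior of $K(x)$ and $\nabla^2f(x)$ is positive definite on $W(x)$.

Regular zeros are isolated in $C$ (Section 7.1). If all zeros are regular, list them as $x_i$, $i\ge1$. Put $\pi^i=\pi(x_i)$, and let $\Gamma_i$ be the closure of $\pi(x_i+T(x_i))$ in $\Delta$. With $\inf\emptyset=\infty$, define
$$I=\min\Big\{\inf_{i\ne j}\mathrm{Ch}(\pi^i,\pi^j),\ \ \inf_i\,\inf\{D(q\|\pi^i):q\in\Gamma_i\setminus\{\pi^i\},\ F(q)\le0\}\Big\}.$$
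Define $I^+\ge I$ in the same way, with $F(q)<0$ in place of $F(q)\le0$.

**Theorem 1.** *Let $f\ge0$ on $C$, and suppose that all its zeros in $C$, if any, are regular. Then $I>0$, and the following hold.*

*(a) With $\log0=-\infty$,*
$$-I^+\le\liminf_{p\to\infty}\frac{\log\varepsilon_p}p\le\limsup_{p\to\infty}\frac{\log\varepsilon_p}p\le-I.$$

*(b) If $I=\infty$, in particular if $f>0$ on $C$, then $w^pf\in SAGE(E_{p+1}(A),C)$ for all large $p$.*

*(c) $I=I^+$, unless some restriction $F|_{\Gamma_i}$ has a local minimizer outside $\pi(C)$ with value exactly zero.*

**Corollary 1.** *Let $C$ be a polytope. For Lebesgue almost every $c\in\mathbb R^l$, all zeros of $f-f^*$ in $C$ are regular and $I=I^+$. Thus the error of $f-f^*$ is $e^{-Ip+o(p)}$ if $I<\infty$, and is eventually zero otherwise.*

The corollary is proved in the appendix.

Now suppose that $\partial C$ is $C^2$, and let $x\in C$ be a zero of $f$. If $\nabla f(x)=0$, put $\kappa(x)=0$. Otherwise $x\in\partial C$. Choose a basis of $W(x)$ that is orthonormal for the positive definite form $\nabla^2\log w(x)$. In this basis, let $H$ be the restriction of $\nabla^2f(x)$ to $W(x)$, and let $Q\succeq0$ be the Hessian of $f|_{\partial C}$ at its minimizer $x$. The difference $Q-H$ is $|\nabla f(x)|$ times the second fundamental form. Put
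$$\kappa(x)=\tfrac12\sup_{0\preceq U\prec\mathrm{Id}}\Big\{-\operatorname{tr}(HU)-\operatorname{tr}\big(QU^2(\mathrm{Id}-U)^{-1}\big)\Big\}.$$
These numbers are uniformly bounded. Taking $U$ small shows that $\kappa(x)>0$ exactly when $H$ has a negative eigenvalue. If $n=2$ and $H<0$, then $\kappa(x)=\frac12(\sqrt{Q-H}-\sqrt Q)^2$.

**Theorem 2.** *Let $\partial C$ be $C^2$, and let $f$ have minimum zero on $C$. Then*
$$\lim_{p\to\infty}p\,\varepsilon_p=\kappa:=\sup\{\kappa(x):x\in C,\ f(x)=0\}.$$

Together the theorems give a dichotomy on $C^2$ bodies. Suppose that $\nabla f\ne0$ at each boundary zero and that $\nabla^2f$ is nonsingular on $W(x)$ at each zero. Then either $\varepsilon_p\sim\kappa/p$ with $\kappa>0$, or $\varepsilon_p$ decays at least geometrically.

**Example 1.** Let $A=[0,1,2,3]$, $C=[-\frac12,\frac12]$ and $f=(e^x-1)^2(2-e^x)$. The only zero in $C$ is regular, and
$$I=I^+=D(\pi(\log2)\|\pi(0))=\tfrac{34}{15}\log2-\log\tfrac{15}4\approx0.249.$$
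No level is exact, and the exponent is set by a sign change of $f$ outside $C$.

**Example 2.** Let $C$ be the unit disc centred at $(1,0)$, and let $f=4e^{x_1}-e^{x_2}-e^{-x_2}-2$, with $A$ consisting of its four exponents. The origin is the only minimizer. It satisfies strict complementarity and the usual second-order sufficient condition. However, $H=-4$ and $Q=4$, so $\varepsilon_p\sim(6-4\sqrt2)/p$.

## 7 Proof of Theorem 1

We first express $F$ through forms with one negative term, using polynomial weights that are positive at a given zero. We then make the weights positive on a whole relative entropy ball. Pairing the resulting identities with an envelope leaves only an exponentially small loss. Envelopes of two multinomials give the lower bound.

### 7.1 Decomposition at a Regular Zero

In Sections 7.1–7.3, fix a regular zero $x^*$, with associated objects $\pi^*,T,K,W,\Gamma$. Put $t_j=q_j/\pi^*_j$ and $\mathcal K=\{\nu\in V:A\nu\in K\}$.

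Call a form *admissible* if it is a positive multiple of
$$h=\sum_\alpha\lambda_\alpha t^\alpha-t^k,\qquad\text{where }\lambda_\alpha\ge0,\quad\sum_\alpha\lambda_\alpha=1,\quad\sum_\alpha\lambda_\alpha\alpha-k\in\mathcal K.$$
Such an $h$ vanishes at $\pi^*$, with gradient $\sum\lambda_\alpha\alpha-k$. By Jensen's inequality it is nonnegative on $\Gamma\supseteq\pi(C)$. So (3) gives $\langle q^{k'}h\rangle\ge0$ for every monomial $q^{k'}$ of complementary degree.

Every square $(t^\alpha-t^{\alpha'})^2$ with $\sigma(\alpha)=\sigma(\alpha')$ is admissible. Write $s_{jj'}=(t_j-t_{j'})^2$ and $s=\sum_{j<j'}s_{jj'}$. On $\Delta$, the form $s$ vanishes only at $\pi^*$.

**Lemma 3.** *On $\Delta$ we have $F=\sum_mg_mh_m$, where the $h_m$ are admissible and include all $s_{jj'}$, and the $g_m$ are polynomials with $g_m(\pi^*)>0$. In the ring of polynomial functions on $\Delta$, the ideal generated by the $h_m$ contains every admissible form.*

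**Proof.** All derivatives are taken at $\pi^*$. Let $\mathfrak m$ be the ideal of $\pi^*$. The functions $t_j-t_1$, $j\ge2$, are affine coordinates centred at $\pi^*$. Hence the $s_{jj'}$ generate $\mathfrak m^2$.

*First order.* Since $A\nabla F=\nabla f(x^*)/w(x^*)$, the vector $\nabla F$ lies in the relative interior of $\mathcal K$. So $\nabla F=\sum_i\nu_i$ for finitely many $\nu_i\in\mathcal K$ that span the linear hull of $\mathcal K$. Their common kernel in $z$-space is $A^\top W$. By regularity, $\nabla^2F$ is positive definite on this kernel.

For $\tau>0$ put
$$h_i=\sum_u\beta_u(\tau\nu_i)\,t^{k+u}-t^k,$$
with $k$ large enough that all exponents are nonnegative. By (2), $h_i$ is admissible with gradient $\tau\nu_i$. For $z\in A^\top W$ we have $\nu_i^\top z=0$, and so
$$z^\top\nabla^2h_i\,z=\sum_u\beta_u(\tau\nu_i)\big((u-\tau\nu_i)^\top z\big)^2=O(|z|^2)$$
uniformly in $\tau$. Fix $\tau$ so large that $F_1=F-\tau^{-1}\sum_ih_i\in\mathfrak m^2$ has positive definite Hessian on $A^\top W$.

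*Second order.* Choose $L_i\in\mathfrak m$ with gradient $\nu_i$, and let $F_2=F_1+\tau'\sum_iL_ih_i$. Its Hessian is $\nabla^2F_1+2\tau\tau'\sum_i\nu_i\nu_i^\top$, which is positive definite for large $\tau'$ (Finsler's lemma). We have
$$F=\sum_i(\tau^{-1}-\tau'L_i)h_i+F_2.$$

The Hessian of $F_2-\delta s$ is still positive definite for small $\delta$. It is therefore a positive combination of matrices $uu^\top$ with $u\in V_{\mathbb Z}$. Indeed, these matrices generate a convex cone that is dense in the positive semidefinite cone, and so contains its interior.

The square $(t^{u_+}-t^{u_-})^2$ has Hessian $2uu^\top$. Subtracting a positive combination of such squares from $F_2-\delta s$ thus leaves an element of $\mathfrak m^3=\sum\mathfrak m\,s_{jj'}$. Absorbing it into the weights of the $s_{jj'}$ does not change their values at $\pi^*$. This proves the decomposition.

Finally, the ideal contains $\mathfrak m^2$ and the $h_i$, whose gradients span the linear hull of $\mathcal K$. So it contains every admissible form. ∎

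By Lemma 3, $F\ge\delta s$ on a neighbourhood of $\pi^*$ in $\Gamma$. Hence regular zeros are isolated in $C$, and $I>0$.

### 7.2 Separation by Admissible Forms

**Lemma 4.** *For each $q\in\Delta\setminus\Gamma$, some admissible form is negative at $q$.*

**Proof.** We have
$$D(q\|\pi(x^*+d))=D(q\|\pi^*)-d^\top Aq+\log\sum_j\pi_j^*e^{a_j^\top d}.$$
The last term equals $\max_{q'\in\Delta}[d^\top Aq'-D(q'\|\pi^*)]$. Since $q\notin\Gamma$, the minimax theorem gives
$$0<\inf_{d\in T}D(q\|\pi(x^*+d))=D(q\|\pi^*)-\min\{D(q'\|\pi^*):q'\in\Delta,\ q'-q\in\mathcal K\}.$$
So some $q'\in\Delta$ has $q'-q\in\mathcal K$ and $D(q'\|\pi^*)<D(q\|\pi^*)$. Replacing $q'$ by $(q+q')/2$, we may assume that $q'\ge q/2$.

For large $m$, take $k\in\mathcal G_m$ within $O(1)$ of $mq$, with support contained in that of $q$. The vector $k+m(q'-q)$ is nonnegative. It is a convex combination $\sum\lambda_\alpha\alpha$ of points $\alpha\in\mathcal G_m$ obtained by rounding each of its coordinates up or down. The form $h=\sum\lambda_\alpha t^\alpha-t^k$ is admissible.

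At $q$ we have $t^k=\exp(mD(q\|\pi^*)+O(1))$. If $q'_j>0=q_j$ for some $j$, then every $t^\alpha$ vanishes at $q$ for large $m$. Otherwise
$$t^\alpha=\exp\big(m[D(q'\|\pi^*)-D(q'\|q)]+O(1)\big).$$
In both cases $h(q)<0$ for large $m$. ∎

### 7.3 From the Zero to a Compact Set

**Lemma 5.** *Let $X\subseteq\Delta$ be compact, with $F>0$ on $(X\cap\Gamma)\setminus\{\pi^*\}$. Then the decomposition in Lemma 3 can be chosen with every $g_m$ positive on $X$.*

**Proof.** Start from Lemma 3. Let $O$ be an open neighbourhood of $\pi^*$ on whose closure all weights are positive. The compact set $\{q\in X\setminus O:F(q)\le0\}$ misses $\Gamma$. By Lemma 4 there are finitely many admissible forms such that one of them is negative at each point of this set.

Add these forms to the list with a small positive weight. They lie in the ideal of the old forms, so a small change of the old weights restores the identity. Call a polynomial vector $g$ a *solution* if $\sum g_mh_m=F$ for the enlarged list. We now have a solution $g^0$ that is positive on $O$.

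Let $q^0\in X\setminus O$. Some $h_m(q^0)$ is positive, since $s(q^0)>0$. Moreover, either $F(q^0)>0$ or some $h_m(q^0)$ is negative. So there are numbers $\gamma_m>0$ with $\sum\gamma_mh_m(q^0)=F(q^0)$. Let $\iota$ be the indicator vector of the forms $s_{jj'}$, and put
$$g=\gamma+\Big(1-\frac s{s(q^0)}\Big)(g^0-\gamma)+\frac{F-\sum_m\gamma_mh_m}{s(q^0)}\,\iota.$$
Direct substitution shows that $g$ is a solution and that $g(q^0)=\gamma$.

Hence $X$ has a finite open cover such that on each member some solution $g^\alpha$ is positive. For a subordinate continuous partition of unity $\theta_\alpha$, the vector $\sum\theta_\alpha g^\alpha$ is positive on $X$. Approximate the $\theta_\alpha$ uniformly on $X$ by polynomials that sum to one. This preserves positivity and yields a solution. ∎

### 7.4 The Upper Bound

Fix $0<R<R_1<R_2<I$ and $\eta>0$. Let $B_i(R)=\{q\in\Delta:D(q\|\pi^i)\le R\}$ and $B(R)=\bigcup_iB_i(R)$. The sets $B_i(R_2)$ are pairwise disjoint, by the definition of Chernoff information.

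Apply Lemma 5 with $X=B_i(R_2)$ and homogenize. For a common degree $d$ we obtain identities of forms
$$\sigma^{d-1}F=\sum_mg_{im}h_{im},\qquad g_{im}>0\text{ on }B_i(R_2).$$

**Splitting the multiplier.** Choose Lipschitz functions $\chi_i:\Delta\to[0,1]$ that equal one near $B_i(R_1)$ and vanish outside $B_i(R_2)$. Let $\chi_0=1-\sum_{i\ge1}\chi_i$. Write $\bar k=k/\sigma(k)$, and put $\Phi_i=\sum_{k\in\mathcal G_{N-d}}\chi_i(\bar k)b(k)q^k$. Then
$$\sigma^{N-1}F=\Phi_0\,\sigma^{d-1}F+\sum_{i\ge1}\sum_m(\Phi_ig_{im})h_{im}.\tag{4}$$

For fixed $\alpha\in\mathbb Z^l_+$ we have $b(k-\alpha)/b(k)=\bar k^\alpha+O(1/N)$ uniformly in $k$, where $b$ is zero outside $\mathbb Z_+^l$. So for a fixed form $g$, the coefficient of $q^k$ in $\Phi_ig$ is
$$b(k)\big(\chi_i(\bar k)g(\bar k)+O(1/N)\big).$$
For $g=g_{im}$ this is at least $b(k)(\delta\chi_i(\bar k)-M/N)$. On a fixed neighbourhood of $B(R_1)$, each $\chi_i$ is locally equal to $0$ or $1$. There the term $M/N$ can be dropped for large $N$, and the coefficients of $\Phi_0\sigma^{d-1}F$ vanish.

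Call $k\in\mathcal G_N$ *outer* if $\bar k\notin B(R_1)$. Since $b(k)\le b(k+\alpha)$,
$$0\le b(k)\langle q^kh_{im}\rangle\le M\sum_{\alpha\in\operatorname{supp}h_{im}}\mu(k+\alpha).$$
Pairing (4) with an envelope therefore gives
$$\mathbb EF(q)\ge\mathbb E[\chi_0(q)F(q)]+\delta\sum_{i\ge1}\sum_{m,k}\chi_i(\bar k)\,b(k)\langle q^kh_{im}\rangle-\frac MN\,\mu(\text{outer}).$$

Call $k\in\mathcal G_N$ *near* if $|x(k)-x_i|<\eta$ for some $i$, and *far* otherwise. If $k$ is far and has positive coordinates, then (3) shows that the squares belonging to any one zero satisfy
$$\sum_{j<j'}b(k-e_j-e_{j'})\langle q^{k-e_j-e_{j'}}s_{jj'}\rangle\ge(\min_j\bar k_j)^2\,s(\pi(x(k)))\,\mu(k)\ge\delta(\min_j\bar k_j)^2\mu(k).$$
Keep only these terms of the middle sum. Moving the argument of $\chi_i$ to $\bar k$ changes it by $O(1/N)$, and only for outer $k$. We obtain $\mathbb EF(q)\ge\sum_k\omega(k)\mu(k)$, where
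$$\omega(k)=\chi_0(\bar k)F(\bar k)+\delta(1-\chi_0(\bar k))(\min_j\bar k_j)^2\,\mathbf 1[k\text{ far}]-\frac MN\mathbf 1[k\text{ outer}].$$

**Bounding the negative terms.** Choose a compact neighbourhood $X_0$ of $\pi(C)$ in the relative interior of $\Delta$, so small that $F\ge\delta$ on $X_0\setminus B(R)$. Call $k$ *bad* if it is outer and $\bar k\notin X_0$. For large $N$ we have $\omega\ge-M$ everywhere, and:

1. If $k$ is not outer, then $\omega(k)\ge0$.
2. If $k$ is far and not bad, then $\omega(k)\ge\delta(\min_j\bar k_j)^2$.
3. If $k$ is near and $\bar k\notin B(R)$, then $\mu(k)\le\vartheta:=\exp(-N(R-2\eta\max_j|a_j|))$.

The third statement follows from $\mu(k)\le P_{x(k)}(k)$ and (1).

It remains to treat the bad points, if there are any. Let $k$ maximize $\mu$ among them. Its distance $|\bar k-\pi(x(k))|$ is bounded below, so Lemma 2 applies. Take $\rho$ smaller than the distance from $B(R)$ to $\Delta\setminus B(R_1)$. The resulting $k'$ satisfies $\bar k'\notin B(R)$, and it is not bad by maximality.

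If $k'$ is near, then $\mu(k)\le\mu(k')\le\vartheta$. If $k'$ is far, then $\omega(k')\mu(k')\ge\delta e^{\delta N}\mu(k)$. For large $N$ this exceeds the total loss $M(N+1)^l\mu(k)$ from all bad points. In both cases
$$\mathbb EF(q)\ge-M(N+1)^l\vartheta.$$
By Lemma 1 and $\mathbb Eq_1\ge\delta$, we get $\varepsilon_p\le M(N+1)^l\vartheta$. Letting $\eta\to0$ and $R\to I$ proves the upper bound in (a).

If $I=\infty$, there is at most one zero. With no zero there are no near points, and the argument gives $\mathbb EF(q)\ge0$. With one zero, choose $R$ so large that $B(R)=\Delta$. Then there are no outer points, and again $\mathbb EF(q)\ge0$. This proves (b).

### 7.5 The Lower Bound

**Lemma 6.** *Let $x\in C\setminus\{x_i\}$ and $y_\theta=x_i+\theta(x-x_i)$. Suppose that either*

*(i) $\theta>1$ and $f(y_\theta)<0$, or*

*(ii) $0<\theta<1$, $f(x)=0$ and $f(y_\theta)>0$.*

*Then $\liminf p^{-1}\log\varepsilon_p\ge-\max\{D(\pi(y_\theta)\|\pi^i),\,D(\pi(y_\theta)\|\pi(x))\}$.*

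**Proof.** Put $S(k)=(x-x_i)^\top Ak$ and $\psi(\theta)=\log(w(y_\theta)/w(x_i))$. Then $\psi$ is convex and $P_{y_\theta}=P_{x_i}e^{\theta S-N\psi(\theta)}$. For real $t$, the function $P_{x_i}\max(1,e^{S-t})$ is a multiple of an envelope. By Lemma 1,
$$G(t):=\sum_kP_{x_i}(k)F(\bar k)\max(1,e^{S(k)-t})\ge-\varepsilon_p\big(1+e^{N\psi(1)-t}\big).\tag{5}$$

Since $f(x_i)=0$, we may replace the maximum in $G$ by $(e^{S-t}-1)_+$. In case (ii) we may instead replace it by $-\min(1,e^{S-t})$, since also $f(x)=0$. In either case $|G(t)|\le Me^{N\psi(\theta')-\theta't}$ for all $\theta'$ near $\theta$, and termwise integration gives
$$\int_{\mathbb R}G(t)e^{\theta t}\,dt=\frac{F(\pi(y_\theta))}{\theta(\theta-1)}\,e^{N\psi(\theta)}<0.$$

Fix $\eta>0$. Taking $\theta'$ slightly above and slightly below $\theta$ shows that the range $|t-N\psi'(\theta)|>\eta N$ contributes $O(e^{N\psi(\theta)-\delta N})$ to the integral. Use (5) on the remaining range and let $\eta\to0$. This gives
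$$\liminf p^{-1}\log\varepsilon_p\ge-\big[\theta\psi'(\theta)-\psi(\theta)+\max\{0,\psi(1)-\psi'(\theta)\}\big].$$
Finally, $D(\pi(y_\theta)\|\pi^i)=\theta\psi'(\theta)-\psi(\theta)$, and $D(\pi(y_\theta)\|\pi(x))$ equals this number plus $\psi(1)-\psi'(\theta)$. ∎

In case (i), convexity gives $\psi'(\theta)\ge\psi(1)$, so the maximum is $D(\pi(y_\theta)\|\pi^i)$. Every $q\in\Gamma_i$ with $F(q)<0$ is a limit of points $\pi(y_\theta)$ of this kind. Here $\theta>1$ is automatic, because $f\ge0$ on $C$.

In case (ii), take $x=x_j$ and choose $\theta_0\in(0,1)$ with $\psi'(\theta_0)=\psi(1)$. At $\theta_0$ both divergences equal $\theta_0\psi(1)-\psi(\theta_0)$. This value is $\mathrm{Ch}(\pi^i,\pi^j)$, because for all $q$
$$(1-\theta_0)D(q\|\pi^i)+\theta_0D(q\|\pi^j)=D(q\|\pi(y_{\theta_0}))+\theta_0\psi(1)-\psi(\theta_0).$$
Let $\theta\to\theta_0$, avoiding the finitely many zeros. The two cases together prove the lower bound in (a).

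For (c), suppose that $I<I^+$. The sets $\{q\in\Gamma_i\setminus\{\pi^i\}:F(q)\le0\}$ are compact, so $I=D(q\|\pi^i)$ for a point $q$ in one of them. Near $q$ the divergence stays below $I^+$, so $F\ge0$ on $\Gamma_i$ there. Thus $q$ is a local minimizer with value zero. If $q\in\pi(C)$, then $q=\pi^j$ for some $j\ne i$, and $I\ge\mathrm{Ch}(\pi^i,\pi^j)\ge I^+$, a contradiction. This completes the proof of Theorem 1. ∎

## 8 Proof of Theorem 2

We expand $\mathbb EF(q)$ to order $1/N$ along an arbitrary sequence of envelopes. We then bound the expansion from below at each zero, and show that Gaussian envelopes approach the bound.

### 8.1 Discrete Integration by Parts

Fix a sequence of envelopes with $N\to\infty$. We pass to subsequences freely. By Lemma 2, we may discard from all expectations the event $|q-\pi(x)|\ge\eta_0$, at an exponentially small cost. For small $\eta_0$, the point $q$ then stays in a compact subset of the relative interior of $\Delta$.

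Put $r=\log q-\log\pi(x)$, taken modulo $\mathbb R\mathbf 1$. It is bounded. For each $\eta>0$, the event $|r|>\eta$ has exponentially small probability.

Let $J(\nu,\nu')=\sum_j\nu_j\nu_j'/q_j$ on $V$. The ordinary derivative of a function $G$ on $\Delta$ in a direction $Y\in V$ is $\partial_YG=J(\nabla G,Y)$. For a $C^1$ vector field $Y(q)\in V$, put
$$\mathcal DY=\operatorname{div}Y-\sum_j\frac{Y_j}{2q_j},\qquad\mathcal L_N(Y)=N\,\mathbb E[Y^\top r]-\mathbb E[\mathcal DY].$$
The divergence is the ordinary one on the affine hull of $\Delta$. Fields are evaluated at $q$.

**Lemma 7.** *Along a subsequence, the law of $q$ converges to a probability measure $\varrho$ on $\pi(C)$, and there is a measurable field of symmetric forms $0\preceq\Omega\preceq J$ on $V$ with the following properties.*

*(a) For continuous fields, $N\,\mathbb E[(Y^\top r)(Y'^\top r)]\to\int(J-\Omega)(Y,Y')\,d\varrho$.*

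*(b) For a $C^1$ field $Y$, the sequence $\mathcal L_N(Y)$ is bounded. It tends to zero if $\Omega(Y,Y)=0$ $\varrho$-almost everywhere.*

*(c) If $G$ and $Y$ are $C^1$ and $G$ vanishes on $\operatorname{supp}\varrho$, then $N\,\mathbb E[G(\pi(x))\,Y^\top r]\to\int\Omega(\nabla G,Y)\,d\varrho$.*

*(d) With $\Omega(\nabla^2F)$ denoting contraction,*
$$N\,\mathbb EF(q)=N\,\mathbb EF(\pi(x))+\mathcal L_N(\nabla F)+\tfrac12\int\Omega(\nabla^2F)\,d\varrho+o(1).$$

**Proof.** For fixed $u\in V_{\mathbb Z}$,
$$\frac{\mu(k+u)}{\mu(k)}\ge\frac{P_x(k+u)}{P_x(k)}=e^{-u^\top r}\Big(1-\frac1N\sum_j\frac{u_j(u_j+1)}{2q_j}+O(N^{-2})\Big).$$
Multiply by $\theta(q)\mu(k)$, where $\theta\ge0$ is $C^1$, and sum over $k$. The left side is at most $\mathbb E\theta(q-u/N)$ up to an exponentially small error. Since $r\to0$ in probability,
$$N\,\mathbb E\big[\theta\,(e^{-u^\top r}-1)\big]\le\mathbb E\big[-\mathcal D(\theta u)+\tfrac12\theta J(u,u)\big]+o(1).\tag{6}$$
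Adding (6) for $u$ and $-u$ gives
$$N\,\mathbb E[\theta\,(u^\top r)^2]\le\mathbb E[\theta J(u,u)]+o(1).\tag{7}$$
Thus $\mathbb E|r|^2=O(1/N)$, and every remainder $o(|r|^2)$ has expectation $o(1/N)$.

(a) Take weak limits of the law of $q$ and of the matrix-valued measures $\theta\mapsto N\,\mathbb E[\theta\,rr^\top]$. By (7), the second limit lies between $0$ and $J\varrho$ on lattice vectors. The same holds on all of $V$, by homogeneity and continuity. Write its density as $J-\Omega$.

(b) Expanding the exponential in (6) gives
$$\liminf\mathcal L_N(\theta u)\ge-\tfrac12\int\theta\,\Omega(u,u)\,d\varrho.$$
Sum this over $u$ with $\theta=\beta_u(\tau Y)$, where $\tau>0$. By (2),
$$\tau\liminf\mathcal L_N(Y)\ge-\tfrac12\int\sum_u\beta_u(\tau Y)\,\Omega(u,u)\,d\varrho.$$
Applying this to $\pm Y$ gives boundedness. If $\Omega(Y,Y)=0$, then $\Omega(u,u)=\Omega(u-\tau Y,u-\tau Y)$, so the right side is bounded uniformly in $\tau$. Let $\tau\to\infty$, again for both signs.

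(c) Write $G(\pi(x))=G(q)-\nabla G^\top r+o(|r|)$. The field $GY$ vanishes on $\operatorname{supp}\varrho$, so (b) gives
$$N\,\mathbb E[G(q)Y^\top r]\to\int\mathcal D(GY)\,d\varrho=\int J(\nabla G,Y)\,d\varrho.$$
Now subtract the limit in (a) for the fields $\nabla G$ and $Y$.

(d) We have $(\nabla F)_j=q_j(c_j-F)$ and $\nabla^2F=\operatorname{diag}(\nabla F)-q\nabla F^\top-\nabla F\,q^\top$. Direct computation gives $\operatorname{div}\nabla F=J(\nabla^2F)=\sum_j(c_j-F)$. Hence $\mathcal D\nabla F=\frac12J(\nabla^2F)$. Take expectations in
$$F(q)=F(\pi(x))+\nabla F^\top r-\tfrac12r^\top\nabla^2F\,r+o(|r|^2)$$
and use (a). ∎

### 8.2 Return to the Original Variables

We identify $C$ with $\pi(C)$. For $\nu\in V\cap\ker A$, the function $G=\nu^\top\log q$ vanishes on $\pi(\mathbb R^n)$. So Lemma 7(c) gives $\Omega(\nu,\cdot)=0$ almost everywhere. Hence
$$\Omega(\nu,\nu')=(A\nu)^\top\Theta\,(A\nu')$$
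for an $n\times n$ matrix field $\Theta$.

Let $\Sigma=A(\operatorname{diag}q-qq^\top)A^\top$, which equals $\nabla^2\log w(x)$ at $q=\pi(x)$. For $\xi\in\mathbb R^n$, the field $Y_\xi=(\operatorname{diag}q-qq^\top)A^\top\Sigma^{-1}\xi$ satisfies $AY_\xi=\xi$ and $J(Y_\xi,Y_\xi)=\xi^\top\Sigma^{-1}\xi$. Thus $0\preceq\Theta\preceq\Sigma^{-1}$.

Define $\zeta\in\mathbb R^n$ by $\xi^\top\zeta=Y_\xi^\top r$. Let $\theta(q)$ and $g(x)$ be $C^1$, with $g=0$ on $\operatorname{supp}\varrho$. Extend $g$ to $z$-space by a left inverse of $A^\top$. Lemma 7(a) and (c) become
$$N\,\mathbb E[\theta\,\zeta\zeta^\top]\to\int\theta\,(\Sigma^{-1}-\Theta)\,d\varrho,\qquad N\,\mathbb E[\theta\,g(x)\,\zeta]\to\int\theta\,\Theta\nabla g\,d\varrho.\tag{8}$$

Assume from now on that $N\,\mathbb Ef(x)$ is bounded. By Lemma 7(b) and (d), this holds whenever $\mathbb EF(q)\le0$. Then $\varrho$ is supported on the zeros of $f$ in $C$.

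Let $x_0$ be a zero with $\nabla f(x_0)\ne0$, so that $\nabla f(x_0)$ is an inner normal. Near $x_0$ write
$$x=\Pi(x)+h(x)\nabla f(x_0),\qquad\Pi(x)\in\partial C,$$
with $\Pi$ and $h$ of class $C^2$. The function $\bar f=f\circ\Pi$ is nonnegative on a full neighbourhood of $x_0$. On $C$ near $x_0$ we have
$$h\ge0,\qquad f\ge\bar f+\delta h.\tag{9}$$
At each nearby zero in $C$, therefore, $h=0$ and $\nabla\bar f=0$, and $\nabla^2\bar f$ restricts to $Q$ on $W$.

Take $\theta\ge0$ supported near $x_0$. By (9), $N\,\mathbb E[\theta h(x)]$ is bounded. Since $\zeta$ is small outside exponentially rare events, $N\,\mathbb E[\theta h(x)\zeta]\to0$. Apply (8) to $h$, multiplied by a cutoff. This gives $\Theta\nabla h=0$ almost everywhere near $x_0$, so the range of $\Theta$ lies in $W$.

Consequently $\Theta\nabla f=0$ almost everywhere on the whole zero set. So $\Omega(\nabla F,\nabla F)=0$ and $\Omega(\nabla^2F)=\operatorname{tr}(\Theta\nabla^2f)/w$. Lemma 7 now yields
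$$N\,\mathbb EF(q)=N\,\mathbb E\frac{f(x)}{w(x)}+\frac12\int\frac{\operatorname{tr}(\Theta\nabla^2f)}w\,d\varrho+o(1),\qquad\mathbb Eq_1\to\int\frac{d\varrho}w.\tag{10}$$

### 8.3 The Upper Bound

Pass to a weak limit of the nonnegative measures $\theta\mapsto N\,\mathbb E[\theta(q)f(x)]$. Let $\omega\ge0$ be the density of its absolutely continuous part with respect to $\varrho$. We claim that
$$\omega+\tfrac12\operatorname{tr}(\Theta\nabla^2f)\ge-\kappa\qquad\varrho\text{-almost everywhere}.\tag{11}$$

At a zero with $\nabla f=0$, the tangent cone contains a halfspace. So $\nabla^2f\succeq0$, and (11) holds.

Near a zero with $\nabla f\ne0$, fix a matrix $L$ and expand:
$$0\le\bar f(x-L\zeta)=\bar f(x)-\nabla\bar f(x)^\top L\zeta+\tfrac12\zeta^\top L^\top\nabla^2\bar f(x)L\zeta+o(|\zeta|^2).$$
Multiply by $N\theta(q)$, with $\theta\ge0$ supported nearby, and take expectations. Use $f\ge\bar f$, and apply (8) to the partial derivatives of $\bar f$, again with a cutoff. We obtain
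$$\omega\ge\operatorname{tr}(\nabla^2\bar f\,L\Theta)-\tfrac12\operatorname{tr}\big(\nabla^2\bar f\,L(\Sigma^{-1}-\Theta)L^\top\big)\tag{12}$$
almost everywhere. This holds simultaneously for all rational $L$, and hence for all $L$.

At a point where (12) holds, choose coordinates with $\Sigma=\mathrm{Id}$ and $W=\mathbb R^{n-1}\times\{0\}$. Then $\Theta=\operatorname{diag}(U_0,0)$ with $0\preceq U_0\preceq\mathrm{Id}$. For $0<\lambda<1$, put $U=\lambda U_0$ and $L=\operatorname{diag}(U(\mathrm{Id}-U)^{-1},0)$. The matrices $U\preceq U_0$ commute and $Q\succeq0$, so (12) gives
$$\omega\ge\tfrac12\operatorname{tr}\big(QU^2(\mathrm{Id}-U)^{-1}\big)\ge-\kappa-\tfrac12\operatorname{tr}(HU).$$
Letting $\lambda\to1$ proves (11).

By (10) and (11), every sequence of envelopes with $\mathbb EF(q)\le0$ has a subsequence along which $\liminf N\,\mathbb EF(q)/\mathbb Eq_1\ge-\kappa$. Lemma 1 gives $\limsup p\,\varepsilon_p\le\kappa$.

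### 8.4 The Lower Bound

We may assume $\kappa>0$. Fix a zero $x_0$ with $\nabla f(x_0)\ne0$, coordinates as above at $x_0$, a matrix $0\prec U\prec\mathrm{Id}$ on $W$, and $\rho>0$. For $\xi\in W$ with $|\xi|\le\rho$, put
$$x_\xi=\Pi(x_0+\xi/\sqrt N)=x_0+\xi/\sqrt N+O(1/N).$$
Take
$$\mu\ \propto\ \max_{|\xi|\le\rho}\ \exp\big(-\tfrac12\xi^\top(U^{-1}-\mathrm{Id})\xi\big)\,P_{x_\xi}.$$
This is an envelope, because $\mathcal G_N$ is finite. Since $Nf(x_\xi)=\frac12\xi^\top Q\xi+o(1)$, formula (10) applies, and $\varrho$ is the point mass at $x_0$.

Let $Z=\sqrt N\,A(q-\pi(x_0))$. Expanding $\log w$ gives
$$\frac\mu{P_{x_0}}\propto\exp\Big(\varphi_\rho(Z)+O\Big(\frac{1+|Z|}{\sqrt N}\Big)\Big),\qquad\varphi_\rho(Z)=\max_{\xi\in W,\ |\xi|\le\rho}\big(\xi^\top Z-\tfrac12\xi^\top U^{-1}\xi\big).$$
Under $P_{x_0}$, the vector $Z$ is asymptotically standard normal. By Hoeffding's inequality, each of its exponential moments is bounded uniformly in $N$. Also $0\le\varphi_\rho(Z)\le\rho|Z|$. So under $\mu$, the law of $Z$ converges to the one with density proportional to $e^{\varphi_\rho(Z)-|Z|^2/2}$. Write $\mathbb E_\rho$ for expectation under this law.

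Let $\xi_\rho(Z)$ be the maximizer in $\varphi_\rho$. By strong concavity, $\sqrt N(x-x_0)-\xi_\rho(Z)\to0$ in probability. Since $\zeta=\Sigma^{-1}A(q-\pi(x))+O(|r|^2)$, also $\sqrt N\zeta-(Z-\xi_\rho(Z))\to0$ in probability.

The variables $\sqrt N(x-x_0)$ are bounded, and $\sqrt N\zeta$ is bounded in $L^2$. We may therefore pass to the limit in (8), taking for $g$ the coordinates of $x-x_0$. Together with the expansion of $f(x_\xi)$, this gives
$$\Theta=\mathbb E_\rho[(Z-\xi_\rho)\xi_\rho^\top],\qquad N\,\mathbb Ef(x)\to\tfrac12\mathbb E_\rho[\xi_\rho^\top Q\xi_\rho].$$

Now let $\rho\to\infty$, and let $Z_W$ be the component of $Z$ in $W$. Then $\varphi_\rho\uparrow\frac12Z_W^\top UZ_W$ and $\xi_\rho\to UZ_W$, with $|\xi_\rho|\le2|Z|$. In the limit, $Z_W$ is centred normal with covariance $(\mathrm{Id}-U)^{-1}$ and is independent of the last coordinate. By dominated convergence, the two quantities above tend to $\operatorname{diag}(U,0)$ and $\frac12\operatorname{tr}(QU^2(\mathrm{Id}-U)^{-1})$. Lemma 1 and (10) give
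$$\liminf p\,\varepsilon_p\ge-\tfrac12\operatorname{tr}(HU)-\tfrac12\operatorname{tr}\big(QU^2(\mathrm{Id}-U)^{-1}\big).$$
Taking the supremum over $U$ and $x_0$ completes the proof of Theorem 2. ∎

### 8.5 Discussion

Both theorems reflect one fact. A signomial with one negative term that is nonnegative on $C$ and vanishes at $x\in C$ is nonnegative on all of $x+T(x)$. An exact certificate would therefore prove nonnegativity on the whole translated tangent cone. If the zero is regular, this can fail only at a positive distance from $x$, and the cost is exponentially small. If it fails to second order along the tangent hyperplane of a smooth body, the cost is of order $1/p$.

The results are asymptotic for a fixed instance, and we give no explicit level at which they take hold. On a $C^2$ body with $\kappa=0$ and a nonregular zero, we prove only $\varepsilon_p=o(1/p)$. Nonregular zeros on nonsmooth bodies are not covered.

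## References

[1] F. Bach and A. Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. arXiv:2211.04889.

[2] S. Burgdorf, C. Scheiderer and M. Schweighofer. Pure states, nonnegative polynomials and sums of squares. *Comment. Math. Helv.* 87:113–140, 2012.

[3] V. Chandrasekaran and P. Shah. Relative entropy relaxations for signomial optimization. *SIAM J. Optim.* 26:1147–1173, 2016.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[5] P. J. C. Dickinson and J. Povh. On an extension of Pólya's Positivstellensatz. *J. Global Optim.* 61:615–625, 2015.

[6] M. Dressler and R. Murray. Algebraic perspectives on signomial optimization. arXiv:2107.00345.

[7] R. Murray, V. Chandrasekaran and A. Wierman. Signomial and polynomial optimization via relative entropy and partial dualization. arXiv:1907.00814.

[8] R. Murray, H. Naumann and T. Theobald. Sublinear circuits and the constrained signomial nonnegativity problem. arXiv:2006.06811.

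[9] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Program.* 146:97–121, 2014.

[10] V. Powers and B. Reznick. A new bound for Pólya's theorem with applications to polynomials positive on polyhedra. *J. Pure Appl. Algebra* 164:221–229, 2001.

[11] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[12] A. H. Wang, P. Jaini, Y. Yu and P. Poupart. Complete hierarchy of relaxation for constrained signomial positivity. arXiv:2003.03731. Later versions are titled *A Positivstellensatz for Conditional SAGE Signomials*.

## Appendix

**Proof of Corollary 1.** For each $x$, the linear map $c\mapsto\nabla f(x)$ is onto $\mathbb R^n$. By parametric transversality, almost every $c$ has the following two properties.

1. For each face $G$ of $C$, all critical points of $f$ on the affine hull of $G$ are nondegenerate.
2. For faces $G\subsetneq G'$, there is no point of the affine hull of $G$ at which $\nabla f$ is orthogonal to the direction space of $G'$.

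Let $x$ be a minimizer in the relative interior of $G$. By the first property, $\nabla^2f(x)$ is positive definite on $W(x)$. The proper faces of $K(x)$ are the normal cones of the faces $G'\supsetneq G$. So by the second property, $\nabla f(x)$ lies in the relative interior of $K(x)$. Hence all zeros of $f-f^*$ in $C$ are regular.

The set $x+T(x)$ depends only on $G$, so only finitely many sets $\Gamma$ occur. Let $X$ range over the nonempty intersections of these sets with closed balls of rational centre and radius that miss $\pi(C)$. There are countably many such $X$. By Theorem 1(c), $I<I^+$ implies that
$$m_X(c):=\min_{q\in X}\big(c^\top q-f^*(c)\,q_1\big)=0$$
for some $X$.

Both $f^*$ and $m_X$ are Lipschitz in $c$. So at almost every point of $\{m_X=0\}$, both are differentiable and $\nabla m_X=0$. At such a point, let $x\in C$ and $q\in X$ attain the two minima. Then $\nabla f^*=\pi(x)/\pi_1(x)$, and
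$$0=\nabla m_X=q-q_1\,\pi(x)/\pi_1(x).$$
This forces $q=\pi(x)$, contrary to $X\cap\pi(C)=\emptyset$. So each set $\{m_X=0\}$ is null, and $I=I^+$ almost everywhere. The last assertion follows from Theorem 1(a) and (b). ∎
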